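# Debiasing Data Value Estimation on Private Gradients with Imaginary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based data valuation can be made differentially private (DP) without a trusted server by letting each party perturb its own gradients. The noise then passes through a nonlinear training run and a nonlinear utility, which biases the estimates. *Can private gradients return the non-private data values in expectation?* For holomorphic models such as logistic regression, we show that they very nearly can: it suffices to train in complex arithmetic and give the noise an imaginary part. The estimates are exactly unbiased for short training runs. For runs of any fixed length, their bias is exponentially small in the number $n$ of parties, even when the dimension is a small multiple of $n$, where real noise can lose a constant amount of total value. We also determine the limits of all interactive local protocols on a clipped logistic model. The least variance of an unbiased estimator jumps from order $n^{-2}$ to exponential in $n$ at an explicit training length. For long runs under pure DP, our bias exponent is optimal up to a universal constant.

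## 1 Introduction

Data values are used to price data and to reward the members of a collaboration (Ghorbani & Zou, 2019). Since these members may not trust the server that values them, Zhou et al. (2024) studied estimating the values from gradients that each party privatizes itself. They showed that i.i.d. Gaussian noise makes the estimation uncertainty grow with the evaluation budget, and they removed this growth by correlating the noise across evaluations.

Their estimates remain biased, and they regard a lowered mean as an expected consequence of losing information. Bias and variance, however, matter differently for payments. Zero-mean errors largely cancel when the values of a group are added, whereas a systematic error accumulates. This leads us to ask: *Does privacy force data values to be wrong on average?*

The difficulty is that a value depends on a composition of up to $n$ nonlinear steps, each evaluated at a point that earlier noise has already moved. We handle all these steps at once. If $z$ is circularly symmetric complex noise, then $\mathbb E z^m=0$ for every $m\ge1$. Such noise hides a gradient just as real noise does, but it leaves the mean of a holomorphic function unchanged. The rest of the training run is one such function, as long as the iterates avoid the complex singularities of the model. Our lower bounds show that these singularities obstruct every protocol, including those that use only real numbers.

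Our contributions are as follows:

- We show that the estimators of Zhou et al. (2024) can have total bias $\Omega(d/n)$ in dimension $d$, whichever correlation matrix is used (Prop. 5.1).
- We give an estimator whose bias is zero for short runs and $e^{-\Omega(n)}$ for runs of any fixed length (Prop. 5.4). It recovers the value of any group with error $O(n^{-1/2})$ for $d$ up to a small multiple of $n$ (Prop. 5.5). No distributional assumption is made on the gradients.
- For a clipped logistic model, we find the exact threshold for unbiased valuation and the exact growth rate of the variance beyond it (Prop. 5.6). We also find the order of the optimal bias exponent (Prop. 5.7).

## 2 Related Work

Watson et al. (2022) and Wang et al. (2023) privatized Shapley values using a trusted server, and Fu et al. (2026) surveyed the obstacles to private valuation. Wang et al. (2026) obtained mean squared error rates for nearest-neighbor values under non-interactive local DP, whereas we consider gradient-trained models and interactive protocols. Our setting is that of Zhou et al. (2024). Their analysis conditions on the noisy parameters that a party receives and, for correlated noise, assumes i.i.d. gradients. We compare with the non-private value itself.

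Calmon et al. (2025) and Hillebrand et al. (2026) debiased functions of statistics released with Laplace and discrete Laplace noise. Du et al. (2026) composed such debiasing operators, but require the queries involved to be fixed before the first is answered, which excludes gradient descent. Dufraiche et al. (2026) built unbiased losses and gradients from privatized examples. Unbiased gradients alone do not give unbiased values. Kamath et al. (2023) used analyticity to prove limits on unbiased mean estimation under central DP.

Several of our tools are known. Cancelling Gaussian error with imaginary noise comes from the measurement error literature (Stefanski, 1989; Novick & Stefanski, 2002). Bias reduction is known to extend parametric rates for smooth functionals to high dimensions (Koltchinskii & Zhilova, 2021). Ziller et al. (2021) introduced a complex Gaussian mechanism for training complex-valued networks, whereas we complexify a real model in order to debias it. Our lower bounds start from the optimality of randomized response for parties that hold one bit (Kairouz et al., 2015; Lyu, 2022), and we include a proof of the form we need.

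## 3 Preliminaries

### 3.1 Data Valuation

Party $j\in[n]$ has a loss with gradient $g_j:\mathbb R^d\to\mathbb R^d$, and $V$ is a public utility. A *pass* draws a uniform permutation $\tau$ of $[n]$ and a data-independent initialization $\theta^\circ_0=\theta_0$, and computes

$$\theta_t^\circ=\Phi_t(\theta^\circ_{t-1}),\qquad \Phi_t(\theta):=\theta-\alpha g_{\tau(t)}(\theta).$$

The marginal contribution of party $j=\tau(t)$ is $m_j^\circ:=V(\theta_t^\circ)-V(\theta_{t-1}^\circ)$. Its value is $\phi_j:=\mathbb E[p_j(\tau)m_j^\circ]$, where the weight $p_j(\tau)\ge0$ has mean one. The choice $p_j\equiv1$ gives G-Shapley (Ghorbani & Zou, 2019), and other semivalue weights depend on the position of $j$.

We call $T:=n\alpha$ the *training length*. Asymptotic statements keep $T$ fixed, so the natural scale of one value is $\alpha=T/n$.

### 3.2 Local Differential Privacy

In a *protocol*, the server sends a bounded number of adaptively chosen queries, each to one party. That party replies using its data, its private randomness and its own conversation so far. The protocol is *$(\epsilon,\delta)$-DP* if, for every server strategy, every party, any two datasets $D,D'$ of that party and every event $A$ concerning its conversation,

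$$\Pr\nolimits_D(A)\le e^\epsilon\Pr\nolimits_{D'}(A)+\delta .$$

Releasing $k$ adaptively chosen vectors of norm at most $C$, each with noise $\mathcal N(0,k(C\sigma)^2I)$, is $(2/\sigma)$-Gaussian DP in every dimension (Dong et al., 2022). Throughout, $\sigma$ is a noise multiplier for which this implies $(\epsilon,\delta)$-DP.

## 4 Settings and Problem Statement

**Settings.** Let $\mathcal K\subseteq\mathbb R^d$ be a public closed convex set containing all possible non-private iterates. Let $\mathcal K_\rho:=\{\theta\in\mathbb C^d:\operatorname{dist}(\theta,\mathcal K)\le\rho\}$. Norms are Euclidean or operator norms, and $\mathrm i=\sqrt{-1}$.

**Assumption 4.1 (Holomorphic Model).** The utility and every possible $g_j$ extend holomorphically to a neighborhood of $\mathcal K_\rho$. On $\mathcal K_\rho$, for some $\Lambda\ge1$,

$$\|g_j\|\le C,\qquad \|I-\alpha Dg_j\|\le\Lambda^{1/n},\qquad\|\nabla V\|\le G,\qquad\|\nabla^2V\|\le H .$$

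If $\|Dg_j\|\le L$, one can take $\Lambda=e^{LT}$. Logistic regression with features of norm at most one, and the negated test loss as $V$, satisfies the assumption with $\mathcal K=\mathbb R^d$, $\rho=\pi/2$, $C=G=1$ and $L=H=1/2$. Indeed, the sigmoid obeys $|\mathrm{Sig}(u)|\le1$ and $|\mathrm{Sig}'(u)|\le1/2$ for $|\operatorname{Im}u|\le\pi/2$. Networks with real-analytic activations and losses, bounded data and bounded iterates satisfy it for some $\rho>0$.

**Problem Statement.** For a fixed dataset, we ask how small the bias $|\mathbb E\psi_j-\phi_j|$ of a private estimator $\psi_j$ can be while its variance stays of order $\alpha^2$. Expectations and variances are over all randomness, including the noise of the other parties.

**Remark.** Assumption 4.1 makes clipping at norm $C$ inactive on $\mathcal K_\rho$. A party that is queried outside $\mathcal K_\rho$ privatizes the zero vector, so privacy does not rely on an honest server.

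## 5 Approach and Theoretical Results

Table 1 gives an overview. The proofs are in App. A.

*Table 1: Main results. The last two rows concern the sign model of Sec. 5.3.*

| Result | Approach | Guarantee |
|---|---|---|
| Prop. 5.1 | Real noise, i.i.d. or correlated | Total bias can be $\Omega(d/n)$ |
| Prop. 5.4 | Our method | Bias $0$ for short runs, $e^{-\Omega(n)}$ for $d\le cn$ |
| Prop. 5.5 | Our method | Group error $O(n^{-1/2})$ for $d\le cn$ |
| Prop. 5.6 | Best unbiased protocol | Variance $\Theta(\alpha^2)$ if $T<T^*$, $e^{\Theta(n)}$ if $T>T^*$ |
| Prop. 5.7 | Any $\epsilon$-DP protocol with second moment at most $1$ | Bias at least $e^{-O(n\epsilon^2/T^2)}$ for long runs |

### 5.1 Real Noise Causes Bias That Correlation Cannot Remove

In pass $r$ of $k$, the estimators of Zhou et al. (2024) update the model with a combination $\sum_l\boldsymbol X_{r,l}\tilde g_l$ of a party's Gaussian-perturbed gradients, where each row of $\boldsymbol X$ sums to one. The identity matrix gives i.i.d. noise, and their burn-in variant discards the first passes.

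**Proposition 5.1 (Real Noise).** Suppose that each $g_j$ is constant with $\|g_j\|\le C$, and that $V$ is $\mu$-strongly concave. For every $k$, every $\boldsymbol X$ and every burn-in ratio, these G-Shapley estimators satisfy

$$\sum_{j=1}^n(\phi_j-\mathbb E\psi_j)\ge\frac{\mu\,(TC\sigma)^2}{2}\cdot\frac dn .$$

Constant gradients are the case most favorable to averaging across passes. Even there, a constant amount of total value is lost when $d$ is proportional to $n$. One example is linear training losses with $\theta_0=0$ and an $\ell_2$-regularized logistic utility. It satisfies Assumption 4.1 on a ball $\mathcal K$, with constants independent of $d$.

### 5.2 Imaginary Noise Removes the Bias

We require the noise to preserve the mean of every holomorphic function of the gradient.

**Definition 5.2 (Mean-Value Randomizer).** Let $R\ge C$. An *$(R,s)$-mean-value randomizer* maps each $g\in\mathbb C^d$ with $\|g\|\le C$ to a random $\tilde g\in\mathbb C^d$ with two properties.

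- **P1. Concentration:** $\|\tilde g\|\le R$, and $\mathbb E e^{\operatorname{Re}\langle u,\tilde g-g\rangle}\le e^{s^2\|u\|^2/2}$ for all $u\in\mathbb C^d$.
- **P2. Mean value property:** $\mathbb Ef(\tilde g)=f(g)$ for every $f$ holomorphic near $\{\|w\|\le R\}$.

**Proposition 5.3 (Two Randomizers).** Identify $\mathbb C^d$ with $\mathbb R^{2d}$. The following are $(R,s)$-mean-value randomizers.

(a) *Gaussian.* For $\delta'\in(0,1)$, let $s^2=k(C\sigma)^2$ and $R=C+s\big(\sqrt{2d}+\sqrt{2\log(k/\delta')}\big)$. Output $g+z$, where $z\sim\mathcal N(0,s^2I_{2d})$ is conditioned on $\|z\|\le R-C$. Then $k$ releases are $(\epsilon,\delta+(1+e^\epsilon)\delta')$-DP.

(b) *Harmonic.* Let $s=R=C\coth\frac{\epsilon}{4dk}$. Output $R\zeta$, where $\zeta$ has density

$$\frac{1-\|g/R\|^2}{\|\zeta-g/R\|^{2d}}$$

with respect to the uniform distribution on the unit sphere. Then $k$ releases are $(\epsilon,0)$-DP.

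The first randomizer keeps the usual noise multiplier. The second reports where a Brownian motion started at $g$ leaves a ball, and its privacy guarantee is Harnack's inequality.

> **Algorithm 1: Data valuation with imaginary noise**
>
> For each of $k$ independent passes, draw $\tau$ and $\theta_0$, and set all $m_j\gets0$. For $t=1,\dots,n$:
>
> 1. If $\operatorname{dist}(\theta_{t-1},\mathcal K)>\rho-\alpha R$, end the pass.
> 2. Party $j=\tau(t)$ applies the randomizer to $g_j(\theta_{t-1})$ and returns $\tilde g$.
> 3. Set $\theta_t\gets\theta_{t-1}-\alpha\tilde g$ and $m_j\gets\operatorname{Re}[V(\theta_t)-V(\theta_{t-1})]$.
>
> Return $\psi_j$, the average of $p_j(\tau)m_j$ over the passes.

Each party evaluates at most one gradient per pass and stores no past gradients.

**Proposition 5.4 (Imaginary Noise).** Under Assumption 4.1, run Algorithm 1 with an $(R,s)$-mean-value randomizer, and let

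$$\Gamma:=9^d\exp\Big(-\frac{n\rho^2}{32\Lambda^4T^2s^2}\Big).$$

For every dataset and every party $j$:

(i) If $TR\le\rho$, then $\mathbb E\psi_j=\phi_j$.

(ii) If $8\alpha R\Lambda\le\rho$, then $|\mathbb E\psi_j-\phi_j|\le2\alpha GC\,\Gamma$.

(iii) $\operatorname{Var}[\psi_j]\le k^{-1}\,\mathbb E[p_j^2]\,\big(\alpha G\sqrt{C^2+s^2}+\alpha^2HR^2/2\big)^2$.

For G-Shapley with the Gaussian randomizer and fixed $d$ and $k$, the bound in (iii) is $(1+o(1))\alpha^2G^2C^2(\sigma^2+1/k)$. Under strong privacy, a constant budget $k$ therefore suffices. The next result shows that debiasing also reduces the mean squared error once values are added up.

**Proposition 5.5 (Group Values).** In the setting of Prop. 5.4(ii), let $p_j\equiv1$. Let $\psi_j^\circ$ be the non-private estimate from the same permutations and initializations. For every $S\subseteq[n]$,

$$\mathbb E\Big[\Big(\sum_{j\in S}(\psi_j-\psi_j^\circ)\Big)^2\Big]\le K\Big(\frac{s^2}{n}+\frac{R^4}{n^3}+R^2\Gamma\Big),$$

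where $K$ depends only on $T,C,G,H,\Lambda$ and $\rho$.

Use the Gaussian randomizer with fixed $k$ and $\sigma$, with $\delta'\ge e^{-n}$, and with $d\le cn$ for a small enough constant $c>0$. Then $s=O(1)$, $R=O(\sqrt n)$ and $\Gamma=e^{-\Omega(n)}$, and $8\alpha R\Lambda\le\rho$ for large $n$. Each group is thus valued with root mean squared error $O(n^{-1/2})$. In the example of Prop. 5.1, the real-noise estimators can attain this rate only if $d=O(\sqrt n)$.

### 5.3 Exact Unbiasedness Has a Sharp Threshold

Prop. 5.4(i) restricts the training length. We now show that every protocol faces such a restriction.

In the *sign model*, $d=1$, party $j$ holds a label $x_j\in\{\pm1\}$, $g_j\equiv-x_j$, $V=\log\mathrm{Sig}$ and $p_j\equiv1$. Unless stated otherwise, $\theta_0=0$. This is clipped logistic regression with one constant feature and one positive test point: with a clipping norm $C_0\le\mathrm{Sig}(-T)$ and learning rate $\alpha/C_0$, every step equals $\alpha x_j$.

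For $\epsilon>0$ and $0\le\delta<1$, define

$$\eta:=\delta+(1-\delta)\tanh^2(\epsilon/2),\qquad v:=\eta^{-1}-1,$$

$$T^*:=\min_{0<a\le\pi/2}\frac{2\pi a}{\log(1+v\sin^2a)},\qquad I(T):=\max_{a\ge0}\Big[\log(1+v\sin^2a)-\frac{2\pi a}T\Big].$$

Note that $I(T)>0$ exactly when $T>T^*$. Let $W_n$ be the infimum of $\max_x\operatorname{Var}[\psi_j\mid x]$ over all $(\epsilon,\delta)$-DP protocols with $\mathbb E[\psi_j\mid x]=\phi_j(x)$ for every $x\in\{\pm1\}^n$.

**Proposition 5.6 (Sharp Threshold).** Fix $\epsilon,\delta$ and $T$ in the sign model.

(i) If $T<T^*$, then $v\alpha^2/4\le W_n\le(v+O(1/n))\,\alpha^2$.

(ii) If $T>T^*$, then $\log W_n=nI(T)+O(\log n)$.

One non-interactive protocol attains the upper bounds for all parties simultaneously.

For $\delta=0$, evaluating the minimum gives $T^*\approx4.7$ at $\epsilon=1$, and $T^*/\epsilon\to3.90\ldots$ as $\epsilon\to0$. The factor $\pi$ in the numerator of $T^*$ is the distance from the real axis to the poles of the sigmoid.

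The sign model satisfies Assumption 4.1 for every $\rho<\pi$. Hence Algorithm 1 with the harmonic randomizer and $k=1$ is exactly unbiased for $T<\pi\tanh(\epsilon/4)$. For small $\epsilon$, this is within a factor of $5$ of the threshold.

### 5.4 Exponentially Small Bias Is Optimal

Beyond the threshold, a useful estimator must be biased. The next result assumes only a second moment of at most one, which is generous since $|\phi_j|\le\alpha$.

**Proposition 5.7 (Unavoidable Bias).** In the sign model, consider $(\epsilon,\delta)$-DP protocols with $\mathbb E[\psi_j^2\mid x]\le1$ for all $x$. Let $n$ be large enough in terms of $\eta$ and $T$.

(i) If $T>T^*$, every such protocol has bias at least $\eta^{n/2}$ for some $x$.

(ii) If $\eta\le1/4$ and $T\ge\max\{1,30\sqrt\eta\}$, there is an initialization $\theta_0$ at which every such protocol has bias at least $\exp(-K_0n\eta/T^2)$ for some $x$. Here $K_0$ is a universal constant.

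For a matching upper bound when $\delta=0$, use the harmonic randomizer with $k=1$, so that $s=\coth(\epsilon/4)\le2/\sqrt\eta$. Apply Prop. 5.4(ii) with $\mathcal K=\mathbb R$, $\rho=\pi/2$ and $C=G=\Lambda=1$. For large $n$ and every initialization, it gives bias at most $18\alpha\exp(-n\eta/(52T^2))$, while $|\psi_j|\le\alpha R\le1$.

Thus, for $\epsilon\le1$ and $T\ge\max\{1,15\epsilon\}$, the optimal bias under $\epsilon$-DP, in the worst case over labels and initializations, is

$$\exp\big(-\Theta(n\epsilon^2/T^2)\big)$$

with universal constants. Algorithm 1 attains it.

## 6 Conclusion, Limitations, and Future Works

For holomorphic models, almost all of the bias of private data valuation is avoidable. Imaginary noise removes it for short runs and makes it exponentially small otherwise. Beyond a sharp threshold, no protocol can remove the remainder without exponential variance.

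Our method does not cover ReLU networks, test accuracy, or clipping that switches on during training. The variance bound still deteriorates for very large $k$, and a single party's value keeps a constant relative noise. Our results are theoretical, and the constants in $\Gamma$ are not optimized. The exact threshold is proved only for the sign model. Finding it for continuous data and parameter-dependent gradients remains open.

# Appendix

## A Proofs

### A.1 Proof of Prop. 5.1

In pass $r$, each coordinate of a party's noise has variance $k(C\sigma)^2\sum_l\boldsymbol X_{r,l}^2\ge(C\sigma)^2$, by Cauchy–Schwarz. The gradients are constant and the parties' noises are independent. Hence the final iterate is $\theta_n^\circ+Z$, where $Z$ is independent of $\theta_n^\circ$, has mean zero, and satisfies $\mathbb E\|Z\|^2\ge n\alpha^2d(C\sigma)^2$.

The marginal contributions of the pass sum to $V(\theta_n^\circ+Z)-V(\theta_0)$. Strong concavity gives

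$$\mathbb EV(\theta^\circ_n+Z)\le\mathbb EV(\theta_n^\circ)-\tfrac\mu2\,\mathbb E\|Z\|^2.$$

Average over the retained passes and use $n\alpha^2=T^2/n$. ∎

### A.2 Proof of Prop. 5.3

(a) Clearly $\|\tilde g\|\le R$. For a spherically symmetric $z$, the conditional mean of $e^{\operatorname{Re}\langle u,z\rangle}$ given $\|z\|$ is nondecreasing in $\|z\|$. Truncation therefore cannot increase the Gaussian moment generating function, which proves P1.

For each admissible $z$, the map $\lambda\mapsto f(g+\lambda z)$ is holomorphic near the closed unit disc. Its average over $|\lambda|=1$ is thus $f(g)$. Since $\lambda z$ and $z$ have the same law when $|\lambda|=1$, P2 follows.

Without truncation, the releases form a real Gaussian mechanism in $\mathbb R^{2d}$, which is $(\epsilon,\delta)$-DP. By Gaussian concentration, each untruncated noise has norm above $R-C$ with probability at most $\delta'/k$. Truncation thus changes the law of a conversation by at most $\delta'$ in total variation. Applying this to both datasets gives the privacy claim.

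(b) The density is the Poisson kernel of the unit ball of $\mathbb R^{2d}$, which reproduces every function harmonic near the closed ball (Axler et al., 2001, Ch. 1). Holomorphic functions are harmonic, so P2 holds. In particular, $\mathbb E\tilde g=g$. Since $\|\tilde g\|=R$, Hoeffding's lemma gives P1.

With $r=C/R$, the density always lies between $(1-r)/(1+r)^{2d-1}$ and $(1+r)/(1-r)^{2d-1}$. The ratio of these bounds is $\big(\frac{1+r}{1-r}\big)^{2d}=e^{\epsilon/k}$. Composition over $k$ releases completes the proof. ∎

### A.3 Proofs of Props. 5.4 and 5.5

We consider one pass and condition on $\tau$ and $\theta_0$. At step $t$, write $g=g_{\tau(t)}(\theta_{t-1})$ and $\xi_t=\tilde g-g$. Whenever the step is executed, $\theta_{t-1}-\alpha w\in\mathcal K_\rho$ for all $\|w\|\le R$. Also, $\mathcal K_\rho$ is convex, so the derivative bounds on it are Lipschitz bounds.

**Prop. 5.4(i).** Let $\mathcal D_t\subseteq\mathcal K_\rho$ be the closed ball of radius $t\alpha R$ about $\theta_0$. Then $\theta_t\in\mathcal D_t$, and the pass never ends early. If $f$ is holomorphic near $\mathcal D_t$, P2 gives

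$$\mathbb E[f(\theta_t)\mid\theta_{t-1}]=f(\Phi_t(\theta_{t-1})),$$

and $f\circ\Phi_t$ is holomorphic near $\mathcal D_{t-1}$. By induction, $\mathbb Ef(\theta_t)=f(\theta_t^\circ)$. Taking $f=V$ gives $\mathbb Em_j=m_j^\circ$.

**Prop. 5.4(iii).** If $j$ is not reached, then $m_j=0$. Otherwise, Taylor's theorem gives

$$\big|m_j+\alpha\operatorname{Re}(\nabla V(\theta_{t-1})^\top\tilde g)\big|\le\alpha^2HR^2/2.$$

Given the past, the real part has absolute mean at most $GC$ and, by P1, variance at most $G^2s^2$. Minkowski's inequality bounds $\mathbb E m_j^2$, and independence of the passes gives the claim.

For the remaining claims, assume $8\alpha R\Lambda\le\rho$ and put $r:=\rho/(2\Lambda)$. Let $\nu$ be the first $t$ with $\|\theta_t-\theta_t^\circ\|>r$, or $\infty$ if there is none. Every step $t\le n\wedge\nu$ is executed, because $r\le\rho-\alpha R$.

**Step 1: $\Pr(\nu\le n)\le\Gamma$.** Let $e_t:=\Lambda^{-t/n}(\theta_t-\theta_t^\circ)$. For $t\le n\wedge\nu$, the Lipschitz bound on $\Phi_t$ gives

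$$e_t=e_t'-\Lambda^{-t/n}\alpha\xi_t,\qquad\|e_t'\|\le\|e_{t-1}\|,$$

where $e_t'$ is determined by the past.

For $\gamma>0$, let $\Psi(e):=\mathbb E_\zeta\exp(\gamma\operatorname{Re}\langle e,\zeta\rangle)$, with $\zeta$ uniform on the unit sphere. This is a nondecreasing function of $\|e\|$. By P1, the conditional mean of $\Psi(e_t)$ is at most $\exp(\gamma^2\alpha^2s^2/2)\,\Psi(e_{t-1})$. Hence

$$\mathbb E\Psi(e_{n\wedge\nu})\le\exp(n\gamma^2\alpha^2s^2/2).$$

The sphere of $\mathbb R^{2d}$ has a $1$-net of size at most $9^d$. Each cap $\{\operatorname{Re}\langle e,\zeta\rangle\ge\|e\|/2\}$ therefore has measure at least $9^{-d}$. On $\{\nu\le n\}$ we have $\|e_\nu\|>r/\Lambda$, so $\Psi(e_\nu)\ge9^{-d}\exp(\gamma r/(2\Lambda))$. Markov's inequality with $\gamma=r/(2\Lambda n\alpha^2s^2)$ gives the bound.

**Step 2: A martingale.** Let $\mathcal B_t$ be the closed ball of radius $2r$ about $\theta_t^\circ$. Start from $\theta\in\mathcal B_t$ and apply $\Phi_{t+1},\dots,\Phi_n$ without noise. By induction, this trajectory stays within $2r\Lambda=\rho$ of the non-private one, and hence in $\mathcal K_\rho$. Its utility increment $h_{t,\ell}(\theta)$ at step $\ell>t$ is therefore holomorphic near $\mathcal B_t$, with $|h_{t,\ell}|\le\alpha GC$ on $\mathcal B_t$.

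For $S\subseteq[n]$, define

$$U_t:=\sum_{\ell>t,\ \tau(\ell)\in S}h_{t,\ell},\qquad M_t:=\sum_{\ell\le t,\ \tau(\ell)\in S}[V(\theta_\ell)-V(\theta_{\ell-1})]+U_t(\theta_t).$$

For $t\le n\wedge\nu$ and $\|w\|\le R$,

$$\|\theta_{t-1}-\alpha w-\theta_t^\circ\|\le r+2\alpha R\le3r/2.\tag{1}$$

So the function

$$f_t(w):=\mathbf 1\{\tau(t)\in S\}\,V(\theta_{t-1}-\alpha w)+U_t(\theta_{t-1}-\alpha w)$$

is holomorphic near $\{\|w\|\le R\}$. The definitions give $M_t-M_{t-1}=f_t(\tilde g)-f_t(g)$. By P2, $M_{t\wedge\nu}$ is a martingale with $M_0=\sum_{j\in S}m_j^\circ$. Moreover,

$$\sum_{j\in S}m_j-\operatorname{Re}M_{n\wedge\nu}=\mathbf 1\{\nu<n\}\Big[\sum_{\ell>\nu,\ \tau(\ell)\in S}m_{\tau(\ell)}-\operatorname{Re}U_\nu(\theta_\nu)\Big].\tag{2}$$

**Prop. 5.4(ii).** Take $S=\{j\}$ with $j=\tau(\ell)$. Given the history before step $\ell$, the mean of $m_j$ is either zero or, by P2, $\operatorname{Re}[V(\Phi_\ell(\theta_{\ell-1}))-V(\theta_{\ell-1})]$. In both cases it is at most $\alpha GC$ in absolute value. Also $|U_\nu(\theta_\nu)|\le\alpha GC$. Taking expectations in (2) gives $|\mathbb Em_j-m_j^\circ|\le2\alpha GC\,\Gamma$. Multiply by $p_j(\tau)$ and average over $\tau$ and $\theta_0$.

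**Prop. 5.5.** We have $|U_t|\le TGC$ on $\mathcal B_t$. By (1), Cauchy's estimates apply with radius $r/2$. On $\{\|w\|\le R\}$, the first and second derivatives of $f_t$ along any unit direction are thus at most

$$\alpha(G+2TGC/r)\quad\text{and}\quad\alpha^2(H+8TGC/r^2),$$

respectively. By Taylor's theorem, P1 and $\|\xi_t\|\le2R$, each increment of $\operatorname{Re}M_{t\wedge\nu}$ has second moment $O(\alpha^2s^2+\alpha^4R^4)$. The increments are orthogonal, so

$$\mathbb E(\operatorname{Re}M_{n\wedge\nu}-M_0)^2=O(s^2/n+R^4/n^3).$$

The right side of (2) is at most $2TGR$ in absolute value, and it is nonzero with probability at most $\Gamma$. This proves the bound for one pass. Jensen's inequality extends it to the average of $k$ passes. ∎

### A.4 Useful Lemmas

Write a function on $\{\pm1\}^n$ as a multilinear polynomial $F(x)=\sum_S\hat F(S)\prod_{l\in S}x_l$, and define

$$\|F\|_\eta^2:=\sum_S\eta^{-|S|}|\hat F(S)|^2 .$$

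**Lemma A.1.** Let $\psi$ be the output of an $(\epsilon,\delta)$-DP protocol on a uniform $x\in\{\pm1\}^n$, and let $P(x):=\mathbb E[\psi\mid x]$. Then $\|P\|_\eta^2\le\mathbb E\psi^2$.

*Proof.* Include the server's randomness at the start of the transcript. The likelihood of a transcript is a product of one factor per party. Given the transcript, the $x_l$ are therefore independent, and the posterior mean $b_l$ of $x_l$ depends only on the conversation with $l$.

Let $q_l$ be the supremum of the expected final value of $b_l^2$, over all ways of continuing the current conversation with $l$ alone. Then $q_l\ge b_l^2$, since the server may stop. After any query, the conditional mean of the new $b_l$ equals its old value, and that of the new $q_l$ is at most its old value. The latter is the dynamic programming inequality. It is immediate for countable message sets, and holds for Borel message spaces with universally measurable $q_l$ (Bertsekas & Shreve, 1978, Ch. 8).

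Initially $b_l=0$, and we claim that $q_l\le\eta$. Fix a strategy, and let $Q_\pm$ be the laws of the conversation under $x_l=\pm1$. They have densities $1\pm b_l$ with respect to their average. With $b_*:=\tanh(\epsilon/2)$, privacy gives

$$(1+e^\epsilon)\,\mathbb E(b_l-b_*)_+=\int(dQ_+-e^\epsilon dQ_-)_+\le\delta,$$

and the same holds for $-b_l$. Thus $\mathbb E(|b_l|-b_*)_+\le\delta(1-b_*)$. Since $b_l^2\le b_*^2+(1+b_*)(|b_l|-b_*)_+$, we get $\mathbb Eb_l^2\le b_*^2+\delta(1-b_*^2)=\eta$.

The matrices $A_l:=\begin{pmatrix}1&b_l\\b_l&q_l\end{pmatrix}$ are positive semidefinite. A round changes only one of them, and does not increase its conditional mean in the semidefinite order. Tensoring with positive semidefinite matrices preserves this order. At the end of the protocol, therefore,

$$\mathbb E\bigotimes_l\begin{pmatrix}1&b_l\\b_l&b_l^2\end{pmatrix}\preceq\mathbb E\bigotimes_lA_l\preceq\bigotimes_l\begin{pmatrix}1&0\\0&\eta\end{pmatrix}.$$

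Hence $Y:=\sum_S\eta^{-|S|}\hat P(S)\prod_{l\in S}b_l$ satisfies $\mathbb EY^2\le\|P\|_\eta^2$. Since $\hat P(S)=\mathbb E[\psi\prod_{l\in S}b_l]$, we also have $\mathbb E[\psi Y]=\|P\|_\eta^2$. Cauchy–Schwarz completes the proof. ∎

**Lemma A.2.** Write $a:=\alpha\omega$, $c_u:=1-u+u\cos a$ and $s_u:=u\sin a$. In the sign model with initialization $\theta_0$,

$$\phi_j(x)=\frac{\alpha x_j}2+\int_0^\infty\!\!\int_0^1\operatorname{Re}\Big[e^{\mathrm i\omega\theta_0}(\cos a-1+\mathrm ix_j\sin a)\prod_{l\ne j}(c_u+\mathrm is_ux_l)\Big]\frac{du\,d\omega}{\omega\sinh\pi\omega}.\tag{3}$$

*Proof.* We have $V'(\theta)=\frac12-\frac12\tanh\frac\theta2$. The classical integral $\int_0^\infty\frac{\sin\omega\theta}{\sinh\pi\omega}\,d\omega=\frac12\tanh\frac\theta2$ then gives

$$V(\theta+\alpha x_j)-V(\theta)=\frac{\alpha x_j}2+\int_0^\infty\operatorname{Re}\big[e^{\mathrm i\omega\theta}(e^{\mathrm iax_j}-1)\big]\frac{d\omega}{\omega\sinh\pi\omega}.$$

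The real part is at most $\alpha\omega^2(|\theta|+\alpha)$ in absolute value, so the integral converges absolutely.

Following Owen (1972), generate $\tau$ from i.i.d. uniform arrival times. Given that $j$ arrives at time $u$, each other party $l$ precedes it independently with probability $u$, and in that case adds $\alpha x_l$ to $\theta$. Averaging $e^{\mathrm i\omega\theta}$ gives (3). ∎

### A.5 Proof of Prop. 5.6

Put $N:=n-1$. Constants in this proof may depend on $\eta$ and $T$.

**Upper bounds.** With probability $\delta$, party $l$ reveals its label, and the server sets $Z_l=x_l/\eta$. Otherwise it sends an $\epsilon$-randomized response $y_l$, and the server sets $Z_l=y_l\tanh(\epsilon/2)/\eta$. This protocol is $(\epsilon,\delta)$-DP, with $\mathbb EZ_l=x_l$ and $\mathbb EZ_l^2=1/\eta$. By multilinearity, $\psi_j:=\phi_j(Z)$ is unbiased.

Its error is the sum of two uncorrelated terms,

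$$E_1:=\phi_j(Z_j,x_{-j})-\phi_j(x),\qquad E_2:=\phi_j(Z)-\phi_j(Z_j,x_{-j}).$$

Since $0\le V'\le1$, the slope of $\phi_j$ in $x_j$ lies in $[0,\alpha]$. Hence $\mathbb EE_1^2\le v\alpha^2$.

For $E_2$, we use (3). First, $\mathbb E|\cos a-1+\mathrm iZ_j\sin a|^2\le a^2/\eta$. Next, $c_u^2+s_u^2/\eta$ is convex in $u$, so it is at most $1+v\sin^2a$. The variance of $\prod_{l\ne j}(c_u+\mathrm is_uZ_l)$ is therefore

$$(c_u^2+s_u^2/\eta)^N-(c_u^2+s_u^2)^N\le nva^2(1+v\sin^2a)^n .$$

Minkowski's integral inequality gives

$$\mathbb EE_2^2\le\frac{nv\alpha^4}\eta J^2,\qquad J:=\int_0^\infty(1+v\sin^2\alpha\omega)^{n/2}\,\frac{\omega\,d\omega}{\sinh\pi\omega}.$$

If $T<T^*$, the power in $J$ is at most $e^{\pi\omega T/T^*}$. So $J=O(1)$ and $\mathbb EE_2^2=O(\alpha^2/n)$.

If $T>T^*$, bound the power by $e^{nI(T)/2+\pi\omega}$ for $\omega\le n\log(1+v)$, and by $e^{\omega/2}$ for larger $\omega$. This gives $J=O(n^2e^{nI(T)/2})$.

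**Lower bounds.** The maximal variance is at least its average over uniform $x$. By Lemma A.1 and Parseval's identity,

$$W_n\ge\sum_S(\eta^{-|S|}-1)\,\hat\phi_j(S)^2.\tag{4}$$

At $\theta_0=0$, the integral in (3) contains only monomials of even degree. Thus $\hat\phi_j(\{j\})=\alpha/2$, which proves (i).

Now let $T>T^*$. Take any set of $m\ge1$ parties other than $j$, with $N-m$ even. Add $j$ to it if $m$ is odd, and call the result $S$. By (3),

$$\hat\phi_j(S)=\pm\int_0^\infty\!\!\int_0^1\chi(a)\,s_u^m\,c_u^{N-m}\,\frac{du\,d\omega}{\omega\sinh\pi\omega},$$

where $\chi(a)=\sin a$ for odd $m$ and $\chi(a)=1-\cos a$ for even $m$. By the choice of parities, the integrand is nonnegative.

Let $a_*$ attain $I(T)$. The symmetries of $\sin^2$ force $a_*\le\pi/2$. The objective has negative derivative at $\pi/2$, and $I(T)>0$, so $0<a_*<\pi/2$. Restrict the integral to $u\in[1-1/n,1]$ and $\omega\in[a_*/\alpha,a_*/\alpha+1]$. There, $s_u$ and $c_u$ equal $\sin a_*$ and $\cos a_*$ up to factors $1+O(1/n)$. Uniformly in $m$,

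$$|\hat\phi_j(S)|\ge c\,n^{-2}(\sin a_*)^m(\cos a_*)^{N-m}e^{-\pi na_*/T}.$$

Put $A:=\sin^2a_*/\eta$ and $B:=\cos^2a_*$, so that $A+B=1+v\sin^2a_*$. Both are positive, and hence

$$\sum_{m\ge1,\ N-m\text{ even}}\binom NmA^mB^{N-m}\ge\frac{(A+B)^N-|A-B|^N}2-B^N=\Big(\frac12-o(1)\Big)(A+B)^N .$$

Since $\eta^{-|S|}-1\ge(1-\eta)\eta^{-m}$, the right side of (4) is at least $c'n^{-4}e^{nI(T)}$. ∎

### A.6 Proof of Prop. 5.7

(i) Let $P(x)=\mathbb E[\psi_j\mid x]$. By Lemma A.1 and Parseval's identity,

$$\|\phi_j\|_\eta\le\|P\|_\eta+\|\phi_j-P\|_\eta\le1+\eta^{-n/2}\max_x|\phi_j(x)-P(x)|.$$

The last bound of App. A.5 shows that $\|\phi_j\|_\eta\ge2$ for large $n$.

(ii) Write $\phi_j^{\theta_0}$ for the value at initialization $\theta_0$. Suppose that for every $\theta_0$, some admissible protocol has bias at most $\beta>0$ for all $x$. By Lemma A.1, every $\phi_j^{\theta_0}$ lies in the set of complex-valued functions

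$$\mathcal A:=\{P+D:\ \|P\|_\eta\le1,\ \max_x|D(x)|\le\beta\}.$$

This set is compact, convex and invariant under multiplication by complex numbers of modulus one.

**Step 1: Isolating one frequency band.** Fix a Schwartz function $w$ with $\int|w|=1$ whose transform $\hat w(\xi)=\int w(\theta)e^{\mathrm i\xi\theta}d\theta$ is nonnegative and supported in $[-1,1]$. Let $\omega_0:=12n\eta/T^2$, which exceeds $2$ for large $n$. Then

$$F:=\int w(\theta_0)\,e^{-\mathrm i\omega_0\theta_0}\,\phi_j^{\theta_0}\,d\theta_0\in\mathcal A.$$

Write $F=P+D$ accordingly. Let $F(z),P(z),D(z)$ denote the multilinear polynomials evaluated at $(z,\dots,z)$.

Insert (3) into the definition of $F$. Fubini's theorem applies by the bound in the proof of Lemma A.2. The term $\alpha x_j/2$ and the negative frequencies vanish, by the support of $\hat w$. Now set all variables equal to $z$ and use $\int_0^1(y-1)(1-u+uy)^{n-1}du=(y^n-1)/n$. This gives

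$$F(z)=\frac1{2n}\int\hat w(\omega-\omega_0)\big[(\cos a+\mathrm iz\sin a)^n-1\big]\frac{d\omega}{\omega\sinh\pi\omega}.\tag{5}$$

**Step 2: Upper bounds on $D$.** For $z\in[-1,1]$, $D(z)$ is an average of values of $D$ on the cube, so $|D(z)|\le\beta$. For complex $z$, Cauchy–Schwarz gives

$$|P(z)|\le(1+\eta|z|^2)^{n/2}\le\exp(\omega_0T^2|z|^2/24).\tag{6}$$

For $|z|\le9/T$, we have $|\cos a+\mathrm iz\sin a|^n\le e^{9\omega}$. By (5) and (6), $|D(z)|\le2e^{9\omega_0}$ on this disc for large $n$.

**Step 3: A lower bound on $D$.** Let $z_0:=-8\mathrm i/T$. On the support of the integrand in (5), $a=a_0+O(1/n)$ with $a_0=12\eta/T$. The hypotheses give $a_0T\le3$ and $a_0/T\le1/75$, and hence $a_0^2\le1/25$. For large $n$,

$$\cos a+\frac8T\sin a\ge1+\frac aT\Big(8-\frac{aT}2-\frac{4a^2}3\Big)\ge1+\frac{6.4\,a}T\ge e^{6a/T}.$$

Since $na/T=\omega$, (5) yields $F(z_0)\ge c\,n^{-2}e^{(6-\pi)\omega_0}$, with $c>0$ independent of $n$. By (6), $|P(z_0)|\le e^{8\omega_0/3}$. As $6-\pi>8/3$, we get $|D(z_0)|\ge1$ for large $n$.

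**Step 4: Comparing the bounds.** We use the two-constants theorem (Ransford, 1995, Sec. 4.3). If a polynomial has modulus at most $M$ on a half-disc and at most $\beta$ on a boundary arc, then its modulus at an interior point is at most $\beta^\kappa M^{1-\kappa}$. Here $\kappa$ is the harmonic measure of the arc seen from that point.

Apply this to $D$ on $\{|z|<9/T,\ \operatorname{Im}z<0\}$, with the point $z_0$ and the arc $[-1/T,1/T]\subseteq[-1,1]$. By scale invariance, $\kappa\in(0,1)$ is a universal constant. We obtain

$$1\le\beta^\kappa(2e^{9\omega_0})^{1-\kappa},\qquad\text{so}\qquad\beta\ge e^{-10\omega_0/\kappa}=\exp\Big(-\frac{120\,n\eta}{\kappa T^2}\Big).$$

The claim follows with $K_0=121/\kappa$. ∎
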